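\documentclass[aps,pre,onecolumn,showpacs]{revtex4}
\usepackage{amssymb,amsmath}
\usepackage{hyperref}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}
\newcommand{\supp}{\operatorname{supp}}

\begin{document}

\title{Universal Crossover to Unitary Symmetry in the Bulk and at the Hard Edge
for Random Matrix Ensembles with Rough Initial Weights}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
The breaking of time reversal symmetry is modeled by Gaussian, Laguerre and Jacobi
Brownian motions which relax to the unitary ensembles. We start them from a
$\beta$-ensemble with weight $e^{-\beta NQ}d\mu$ and $m$-fold degenerate levels, for
any $\beta>0$ and $m\ge1$. This includes the orthogonal-unitary and symplectic-unitary
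crossovers. We prove that all $n$-level correlation functions, at one or several finite
positive values of the rescaled transition parameter, converge locally uniformly to
universal limits in the bulk and, for the Laguerre and Jacobi flows, at the hard edge.
For $Q=0$ and compactly supported $\mu$, the only assumption is that $\mu$, magnified
at the point of observation, tends to Lebesgue measure (bulk) or to a power law (hard
edge). A confining potential $Q$ is allowed under mild regularity conditions on $Q$ and
its equilibrium measure.
\end{abstract}

\pacs{05.45.Mt, 02.10.Yn, 73.23.$-$b}
\maketitle

The repulsion between the levels of a chaotic quantum system is decided by its behavior
under time reversal. Invariant systems follow the orthogonal (OE) or symplectic (SE)
ensembles of random matrices, and the others follow the unitary ensembles (UE)
\cite{Mehta}. A weak magnetic field places a system in between. The appropriate
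matrices depend on the problem. Gaussian ensembles model Hamiltonians, Laguerre
ensembles model covariance and channel matrices, and Jacobi ensembles model
transmission through a cavity \cite{Been}. The last two families have hard edges, which
the levels cannot cross. Since the weight function of a real system is seldom known,
one wants to find the features of the intermediate statistics that do not depend on it.

This paper treats that question for Dyson's Brownian motion model \cite{Dyson}. The
OE-UE and SE-UE crossovers were solved for Gaussian weights by Pandey and Mehta
\cite{PM}, and on the circle in \cite{PS}. Edge limits for classical weights are in
\cite{FNH,KT07}. Kumar and Pandey \cite{KP} gave exact formulas for the whole Jacobi
family and concluded that the bulk limit does not depend on the initial weight. Their
large-$N$ step takes universality of the initial ensemble as an input, and replaces the
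one-body operators by their leading terms without error bounds. For Wigner matrices,
which form a different class, Eisley and Zhang \cite{EZ} recently proved universality
of the OE-UE crossover for bulk gaps and at the soft edge. Deterministic initial levels
are treated in \cite{KT10,As23,AL}. For the initial $\beta$-ensembles themselves,
universality with smooth potentials is proved in \cite{smooth,BH}. At $\beta=2$ much
less is needed \cite{Lub}: Eichinger, Luki\'c and Woracek \cite{ELW} showed that the
scaling limit is decided by the tangent measure of the weight. Our local hypothesis is
taken from their work.

We prove the universality asserted in \cite{KP} under this hypothesis and extend it in
three directions. First, we treat the hard edge as well as the bulk, with unrelated
initial and final edge exponents. Second, the initial repulsion exponent $\beta$ and
degeneracy $m$ are arbitrary, so no skew-orthogonal polynomials are available. Third,
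we obtain the joint correlations at several values of the transition parameter. The
initial weight may be discontinuous or singular. If it is fixed and compactly
supported, nothing is assumed away from the point of observation. If it contains a
confining potential, we need the conditions stated with (\ref{EL}) below. The
convergence is that of the correlation functions themselves, with no average over
energy. We first give an exact formula for finite dimension, then state and prove its
limit, and finally recover the formulas of \cite{PM,KP} and mention applications.

In each of the three families a single level diffuses on an interval $\Omega$ with
generator $\cL=w_{\rm eq}^{-1}\partial_xDw_{\rm eq}\partial_x$, where
\begin{equation}
(\Omega,\,D,\,w_{\rm eq})=
\begin{cases}
\big(\R,\ 1/2,\ e^{-x^2}\big)&\text{Gaussian},\\
\big([0,\infty),\ x/2,\ x^{2a+1}e^{-2x}\big)&\text{Laguerre},\\
\big([-1,1],\ 1-x^2,\ (1-x)^{2a+1}(1+x)^{2b+1}\big)&\text{Jacobi},
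\end{cases}
\end{equation}
and $a,b>-1$. Up to conjugation by $\sqrt{w_{\rm eq}}$, the operator $-\cL$ is the
one-body Hamiltonian of \cite{KP}. Its eigenfunctions are the orthonormal polynomials
$\pi_n$ of $w_{\rm eq}$, with eigenvalues $0=\epsilon_0<\epsilon_1<\cdots$. The
transition density is
$p_\tau(x,y)=w_{\rm eq}(y)\sum_ne^{-\tau\epsilon_n}\pi_n(x)\pi_n(y)$. It is entire in
$x$, as we check after (\ref{L2}). A spectrum of $M$ ordered levels evolves as the
Markov process with transition density
\begin{equation}
\label{flow}
e^{\tau(\epsilon_0+\dots+\epsilon_{M-1})}\,
\frac{\Delta_M(y)}{\Delta_M(x)}\,\det[p_\tau(x_j,y_k)]_{j,k=1}^M ,
\end{equation}
where $\Delta_M$ is the Vandermonde determinant. For coinciding $x_j$ we take the
limit. The equilibrium of (\ref{flow}) is the UE with weight $w_{\rm eq}$.

Fix $\beta>0$ and an integer $m\ge1$. The initial spectrum consists of $N$ distinct
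levels, each repeated $m$ times, so that $M=mN$. The distinct levels have the joint law
\begin{equation}
\label{init}
Z_N^{-1}\,|\Delta_N(x)|^\beta\prod_{j=1}^Ne^{-\beta NQ(x_j)}\,d\mu(x_j).
\end{equation}
Here $\mu$ is a Borel measure on $\Omega$ with $\int(1+|x|)^{-k}d\mu<\infty$ for some
$k$, and $Q$ is a real Borel function on $\Omega$. If $\supp\mu$ is unbounded, we
assume that $Q(x)/\log|x|\to\infty$ as $|x|\to\infty$. The OE-UE crossover is
$(\beta,m)=(1,1)$ and the SE-UE crossover is $(\beta,m)=(4,2)$.

Let $R_n(\tau_1,y_1;\dots;\tau_n,y_n)$ be the density for finding a level at $y_j$ at
time $\tau_j>0$ for each $j$, the levels being distinct when the times agree. For equal
times this is the usual $n$-level correlation function. With
$\Pi(z)=\prod_{j=1}^N(z-x_j)^m$, and with $\E$ denoting the average over (\ref{init}),
we have
\begin{gather}
R_n=\E\det[K(\tau_j,y_j;\tau_k,y_k)]_{j,k=1}^n,\label{Rn}\\
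K(\tau,y;\tau',y')=\frac1{2\pi i}\oint\frac{p_\tau(z,y)}{\Pi(z)}\,
e^{-\tau'\cL}\!\left[\frac{\Pi(\cdot)-\Pi(z)}{\cdot-z}\right]\!(y')\,dz
-\mathbf 1_{\tau>\tau'}\,p_{\tau-\tau'}(y',y).\label{K}
\end{gather}
The contour surrounds the $x_j$, and $e^{-\tau'\cL}$ acts on a polynomial. Kernels of
this type are due to \cite{KT10,As23}. To verify the formula, take $M$ distinct
starting points with Lagrange polynomials $e_j$. Then
$\int p_\tau(x_j,y)(e^{-\tau\cL}e_k)(y)\,dy=\delta_{jk}$, and
$\det[(e^{-\tau\cL}e_j)(y_k)]$ equals the factor in front of the determinant in
(\ref{flow}). By the Eynard--Mehta theorem \cite{EM} the process is determinantal, with
the first term of (\ref{K}) replaced by
$\sum_jp_\tau(x_j,y)(e^{-\tau'\cL}e_j)(y')$. This is the sum of the residues in
(\ref{K}), and the contour integral remains continuous when starting points merge.

We now fix a point $x_0$ and state the hypotheses for large $N$. We assume that there
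is a compactly supported probability measure $\sigma$ on $\Omega$, with
$\sigma(I)\le C|I|^\gamma$ for all intervals $I$ and some $\gamma\in(0,1]$, whose
potential $G(z)=\int\log|z-x|\,d\sigma(x)$ satisfies
\begin{equation}
\label{EL}
Q(x)-Q(x_0)\ge G(x)-G(x_0)\qquad(x\in\supp\mu).
\end{equation}
We also assume that $\mu$ has a tangent measure at $x_0$, that is,
\begin{equation}
\label{tan}
\mu(x_0+r\,\cdot\,)\big/\mu([x_0,x_0+r])\longrightarrow\mu_\infty
\quad\text{vaguely as }r\downarrow0,
\end{equation}
and that one of the following two cases holds.
\begin{itemize}
\item[(B)] Bulk. The point $x_0$ is interior to $\Omega$ and $d\mu_\infty=du$. Near
$x_0$, $\sigma$ has a density between two positive constants. The functions $Q$ and
$G|_\R$ are differentiable at $x_0$.
\item[(E)] Hard edge. The point $x_0$ is the left end of $\Omega$ (Laguerre or Jacobi
flow), and $d\mu_\infty=\alpha u^{\alpha-1}du$ on $(0,\infty)$ with $\alpha>0$. Near
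$x_0$, $\sigma$ has a density between two positive multiples of $(x-x_0)^{-1/2}$, and
$Q(x)-Q(x_0)=o(\sqrt{x-x_0})$.
\end{itemize}
The right Jacobi edge is reduced to (E) by reflection. If $Q=0$ and $\mu$ has compact
support, the arcsine law on the convex hull of $\supp\mu$ serves as $\sigma$, so that
(\ref{tan}) is the only assumption. For a confining $Q$ the natural choice of $\sigma$
is the equilibrium measure, and (\ref{EL}) is then its Euler--Lagrange inequality. In
particular, the semicircle and Marchenko--Pastur laws cover the classical Gaussian and
Laguerre weights.

For a rough $\mu$ the initial level density need not have a value at $x_0$. We
therefore define the local spacing $\eta=\eta_N$ by a smoothed count,
\begin{equation}
\label{eta}
\E\sum_{j=1}^N\varphi\Big(\frac{x_j-x_0}{\eta}\Big)=1,\qquad
\varphi(u)=\frac1{\pi(1+u^2)}\ \text{ in (B)},\qquad
\varphi(u)=\frac1{1+u}\ \text{ in (E)}.
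\end{equation}
By (\ref{tan}), $\mu$ has no atom at $x_0$, so (\ref{eta}) has a unique solution for
$N\ge4$. In (E) let $\nu$ be the exponent of $w_{\rm eq}$ at $x_0$, namely $2a+1$
(Laguerre) or $2b+1$ (Jacobi). The remaining scales and limiting objects are
\begin{equation}
\label{table}
\begin{array}{c|cccccc}
&d&\tau_*&\kappa_N&\Omega_\infty&\cL_\infty&g_t(z,v)\\ \hline
\text{(B)}&1&\eta^2/D(x_0)&N\eta Q'(x_0)&\R&\partial_u^2&
(4\pi t)^{-1/2}e^{-(z-v)^2/4t}\\
\text{(E)}&2&\eta/D'(x_0)&0&[0,\infty)&u\partial_u^2+(\nu+1)\partial_u&
t^{-1}(v/z)^{\nu/2}e^{-(z+v)/t}I_\nu(2\sqrt{zv}/t)
\end{array}
\end{equation}
Here $g_t$ is the transition density of $\cL_\infty$. In (B), let $\{u_j\}$ be the
$\mathrm{Sine}_\beta$ process of unit density, which is the local limit of the circular
$\beta$-ensemble \cite{KS}. In (E), let $\{u_j\}$ be the hard-edge limit of the
Laguerre $\beta$-ensemble with weight $x^{\alpha-1}e^{-x}$ \cite{RR}, dilated so that
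$\E\sum_j\varphi(u_j)=1$. Put
$\zeta(z)=\lim_{r\to\infty}\prod_{|u_j|<r}(1-z/u_j)$. In (B) this is the stochastic
zeta function \cite{VV}. Finally, let
\begin{equation}
\label{Kz}
K_\zeta(t,v;t',v')=\frac1{2\pi i}\int_\Gamma\frac{g_t(z,v)}{\zeta(z)^m}\,
e^{-t'\cL_\infty}\!\left[\frac{\zeta(\cdot)^m-\zeta(z)^m}{\cdot-z}\right]\!(v')\,dz
-\mathbf 1_{t>t'}\,g_{t-t'}(v',v).
\end{equation}
The contour $\Gamma$ is the positively oriented boundary of the unit neighborhood of
$\Omega_\infty$ in the complex plane. The operator $e^{-t'\cL_\infty}$ acts term by
term on the Taylor series at $0$. Convergence of these expressions is part of the
result.

\medskip
\noindent\textbf{Theorem.} \textit{Let $\beta>0$ and $m\ge1$. Assume (\ref{EL}),
(\ref{tan}), and (B) or (E). Then $\eta=O(N^{-d})$. Let $t_1,\dots,t_n>0$, let
$v_1,\dots,v_n$ be interior to $\Omega_\infty$, and put $\tau_j=\tau_*t_j$ and
$y_j=x_0+\eta(v_j+2m\kappa_Nt_j)$. Then}
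\begin{equation}
\label{main}
\lim_{N\to\infty}\eta^nR_n(\tau_1,y_1;\dots;\tau_n,y_n)
=\E\det[K_\zeta(t_j,v_j;t_k,v_k)]_{j,k=1}^n,
\end{equation}
\textit{locally uniformly in the $v_j$ and in the distinct values among the $t_j$. The
limiting function depends only on $(\beta,m)$ in the bulk, and only on
$(\beta,m,\alpha,\nu)$ at the hard edge.}
\medskip

The proof has seven steps. The first five control the initial polynomial $\Pi$, and the
last two pass to the limit in (\ref{K}). Throughout, $N$ is large, $c$ and $C$ are
positive constants independent of $N$, and $\|\cdot\|_p$ is the $L^p$ norm of a random
variable. We translate $x_0$ to $0$ and subtract constants so that $Q(0)=G(0)=0$.

The first step is a fluctuation bound valid for every weight. Bounds of this order were
proved for smooth potentials in \cite{BMP} and for $\beta=2$ in \cite{BD}. Let
$u_1,\dots,u_N$ have a law proportional to $|\Delta_N|^\beta\prod_jd\mu_0(u_j)$, where
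$\mu_0$ is any measure with finite moments. Put $s(z)=\sum_j(u_j-z)^{-1}$ and
$\bar s=\E s$. For $\im z>0$ and $|\xi|=1$, let $X=\re[\xi s(z)]\,\im z$. We claim
that
\begin{equation}
\label{conc}
\E\,e^{\theta(X-\E X)}\le e^{\pi|\theta|+\theta^2/\beta}\qquad(\theta\in\R).
\end{equation}
We follow Maurey's route to concentration \cite{Maurey}, using the discrete
Pr\'ekopa--Leindler inequality of Klartag and Lehec \cite{KL}. It states that if
$f_1,\dots,f_4\ge0$ on $\mathbb Z^k$ satisfy
$f_1(h)f_2(h')\le f_3(\lfloor\frac{h+h'}2\rfloor)f_4(\lceil\frac{h+h'}2\rceil)$ for
all $h,h'$, with coordinatewise rounding, then $\sum f_1\sum f_2\le\sum f_3\sum f_4$.

By an affine change of variable we take $z=i$, and by approximation we take $\mu_0$
finitely supported. Encode a configuration by its counting function $h$ on the support.
Given configurations $u$ and $u'$, merge them into one ordered list, and let $u^o$ and
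$u^e$ consist of its odd and even entries. Their counting functions are
$\lceil\frac{h+h'}2\rceil$ and $\lfloor\frac{h+h'}2\rfloor$, and the product of all the
weights $\mu_0$ is unchanged. Let $n(x,y)$ count the points of $u$ in $(x,y)$.
Integrating over one pair of points at a time gives
\[
-\log|\Delta_N(u)|=\lim_{r\to\infty}\bigg[\iint_{-r<x<y<r}\binom{n(x,y)}2
\frac{dx\,dy}{(y-x)^2}-\binom N2\log\frac r2\bigg].
\]
The counts of $u^o$ and $u^e$ in $(x,y)$ are the two roundings of $(n+n')/2$. Hence
\begin{equation}
\label{gain}
\log\frac{|\Delta_N(u^o)\Delta_N(u^e)|}{|\Delta_N(u)\Delta_N(u')|}
=\iint_{x<y}\Big\lfloor\frac{(n-n')^2}4\Big\rfloor\frac{dx\,dy}{(y-x)^2}
\ge\iint_{x<y}\frac{(|n-n'|-1)_+^2}{4(y-x)^2}\,dx\,dy .
\end{equation}
Write $X=\sum_jf(u_j)$, where $f(\pm\infty)=0$ and $|f'(x)|\le(1+x^2)^{-1}$. Set
\[
k(x,y)=\frac{f'(x)}{\pi(1+y^2)}-\frac{f'(y)}{\pi(1+x^2)} .
\]
Then $f(u)=\iint_{x<u<y}k$, so that $X=\iint_{x<y}kn$. Also $\iint_{x<y}|k|\le\pi$ and
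$\iint_{x<y}k^2(y-x)^2\le1$. Using $|n-n'|\le1+(|n-n'|-1)_+$ and completing the square,
we see that $\theta(X(u)-X(u'))$ is at most $\pi|\theta|+\theta^2/\beta$ plus $\beta$
times the right side of (\ref{gain}). The discrete inequality now gives
$\E e^{\theta X}\,\E e^{-\theta X}\le e^{\pi|\theta|+\theta^2/\beta}$. Jensen's
inequality for the second factor proves (\ref{conc}).

Put $P(z)=\prod_j(z-u_j)/(i-u_j)$ and $\Phi(z)=\E\log|P(z)|$, so that $s=-P'/P$. Let
$\varrho(z)$ be the hyperbolic distance from $i$ to $z$ in the upper half plane. It is
at most $C\log(2+|z|)$ for $\im z\ge1/2$. From (\ref{conc}), and from Jensen's
inequality along the geodesic from $i$ to $z$, we get
\begin{equation}
\label{fluct}
\|s(z)-\bar s(z)\|_p\le\frac{C_p}{\im z},\qquad
\E\,e^{\theta(\log|P(z)|-\Phi(z))}\le
e^{\pi|\theta|\varrho(z)+\theta^2\varrho(z)^2/\beta}.
\end{equation}

The second step is a lower bound for the mean $\Phi$. The hypotheses on $\sigma$ give,
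for $0<h\le1$ and a small fixed $\delta$,
\begin{equation}
\label{G}
G(z)\ge-C|z|^{1/d},\qquad G(ih)\ge ch^{1/d},\qquad
0\le G(x+ih)-G(x)\le
\begin{cases}Ch^{1/d},&|x|\le\delta,\\ Ch^\gamma,&x\in\R.\end{cases}
\end{equation}
The last two bounds follow from
$G(x+ih)-G(x)=\int_0^\infty\frac{h^2\sigma([x-r,x+r])}{r(r^2+h^2)}\,dr$. For the
first, $G(z)\ge G(\re z)$ and $G$ is bounded below. Near $0$ we use differentiability
in (B), and $\int_0^\infty\big|\log|1-x/r|\big|\,r^{-1/2}dr\le C|x|^{1/2}$ in (E).

Let $\ell\le\eta$ with $\ell=O(N^{-d})$. Put $u_j=x_j/\ell$, $\cG(z)=NG(\ell z)$ and
$d\mu_N(u)=e^{-\beta NQ(\ell u)}d\mu(\ell u)/\mu([0,\ell])$. We claim that
\begin{equation}
\label{lower}
\Phi(z)\ge\cG(z)-C\log(2+|z|)\ge-C(1+|z|)^{1/d}\qquad(\im z\ge1/2).
\end{equation}
The second inequality follows from (\ref{G}). For the first, let $T$ be the polynomial
of degree $N$ with $T(i)=1$ whose zeros are the $(j-\frac12)/N$ quantiles of $\sigma$
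divided by $\ell$. The counting function of the quantiles is within $1$ of that of
$N\sigma$. An integration by parts therefore bounds the gradient of $\log|T|-\cG$ by
$\pi/\im z$. Since $0\le\cG(i)\le C$,
\begin{equation}
\label{T}
\big|\log|T(z)|-\cG(z)\big|\le C+\pi\varrho(z).
\end{equation}
For real $u$ take $h=(2+|u|)^{-1/\gamma}$. Then $\cG(u+ih)\le\cG(u)+C$ by (\ref{G}),
because $|\ell u|>\delta$ implies $|u|\ge cN$. Thus
$|T(u)|\le|T(u+ih)|\le C(1+|u|)^Ce^{\cG(u)}$. By (\ref{tan}),
$\mu([-2r,2r])\le C\mu([0,r])$ for small $r$. Together with the polynomial growth of
$\mu$, this gives $\mu([-r\ell,r\ell])\le Cr^C\mu([0,\ell])$ for all $r\ge1$. With
(\ref{EL}) we conclude that $\int|T|^\beta(1+|u|)^{-k_0}d\mu_N\le C$ for some fixed
$k_0$.

Exchanging the integration variables $u_j$ and $v$ shows that, for $f_1,f_2\ge0$,
\begin{equation}
\label{swap}
\E\sum_jf_1(u_j)\int f_2(v)\left|\frac{P(v)}{(v-u_j)P'(u_j)}\right|^\beta d\mu_N(v)
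\le\int f_1\,d\mu_N\;\E\sum_jf_2(u_j).
\end{equation}
We take $f_1=|T|^\beta(1+|u|)^{-k_0}$ and $f_2=\mathbf 1_{[-1,1]}$. The right side is
bounded, since $\E\sum_j\varphi(u_j)\le1$. Hence, with probability at least $1/2$, the
sum on the left is at most $C$ and $\sum_j\varphi(u_j)\le4$. We work on this event.

Only boundedly many $|u_j|$ are at most $2$, so $[0,1]$ contains an interval $J$ of
length $c$ at distance at least $c$ from all the $|u_j|$. On $J$ the product defining
$P$ gives $|P(v)|\ge c$ in (E), and $|P(v)P(-v)|\ge c^2$ in (B). In (B), consider the
ends and the midpoint of $J$. At two of them the same one of $|P(v)|$, $|P(-v)|$ is at
least $c$, and $\log|P|$ is concave between zeros. So in both cases $|P|\ge c$ on a
subinterval of $[-1,1]\cap\Omega_\infty$ of length $c$. Its $\mu_N$-measure is bounded
below, by (\ref{tan}) and because $NQ(\ell v)$ is bounded there. It follows that
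$|T(u_j)/P'(u_j)|\le C(1+|u_j|)^{k-1}$ for all $j$, with a fixed integer $k\ge1$.

The numbers $T(u_j)/P'(u_j)$ are the residues of $T/P$. Differentiating the partial
fraction expansion $k$ times gives, for $\im z\ge1/2$,
\[
|(T/P)^{(k)}(z)|\le C(1+|z|)^{k+1}\sum_j(1+u_j^2)^{-1}\le C(1+|z|)^{k+1}.
\]
On the segment $[i,2i]$ we have $|P|\ge1$ and $|T|\le C$. The Taylor polynomial of
$T/P$ at $i$ of degree $k-1$ is thus bounded on that segment, and so are its
coefficients. Hence $|T/P|\le C(1+|z|)^{2k+1}$ for $\im z\ge1/2$. By (\ref{T}),
$\log|P(z)|\ge\cG(z)-C\log(2+|z|)$ with probability at least $1/2$. By (\ref{fluct})
the standard deviation of $\log|P(z)|$ is at most $C\varrho(z)$. This proves
(\ref{lower}).

Suppose that $\eta>N^{-d}$. Take $\ell=N^{-d}$ and $Y=\min(\eta,1)/\ell$. By
(\ref{eta}), $\partial_y\Phi(iy)\le\pi/y$ for $y\le Y$. Then (\ref{lower}) and
(\ref{G}) give $\pi\log Y\ge cY^{1/d}-C\log(2+Y)$, so $Y$ is bounded. This proves
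$\eta=O(N^{-d})$, and from now on $\ell=\eta$. The harmonic function $\Phi$ vanishes at
$i$ and is bounded below on $|z-i|<1/2$. Harnack's inequality gives $|\bar s(i)|\le C$,
and therefore $\|s(i)\|_p\le C_p$.

The third step describes the subsequential limits of $P$. From
$|1+x|\le\exp(\re x+|x|^2/2)$ we have, for $\im w>0$,
\begin{equation}
\label{LP}
|P(z)|\le|P(w)|\exp\Big(|s(w)||z-w|+\frac{\im s(w)}{2\im w}|z-w|^2\Big).
\end{equation}
Taking $w=i$ shows that $P$ is tight as a random entire function. It suffices to prove
(\ref{main}) along a subsequence on which $\kappa_N\to\kappa$ and, after a Skorokhod
coupling, $P\to F$ locally uniformly almost surely. Put $\zeta=e^{-\kappa z}F$. We
shall show that, up to a constant factor, $\zeta$ has the law described before
(\ref{Kz}).

Until the end of the fifth step, $u_j$ are the zeros of $\zeta$, $\cN(I)$ is their
number in $I$, and $s=-\zeta'/\zeta$. This is a Nevanlinna function, so
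\begin{equation}
\label{Nev}
|s(z)|\le C|s(i)|\frac{1+|z|^2}{|\im z|},\qquad |s'(z)|\le\frac{|s(z)|}{|\im z|}.
\end{equation}
The same bounds hold before the limit and give uniform integrability. Hence the first
bound of (\ref{fluct}) holds for $s$, and
$\E\log|\zeta(z)/\zeta(i)|\ge-C(1+|z|)^{1/d}$ for $\im z\ge1/2$. In (B),
$\im\bar s(i)=\pi$. In (E), $\bar s(-1)=1$ and $s(z)=c_0+\sum_j(u_j-z)^{-1}$, where the
random constant $c_0\ge0$ accounts for levels that escape to $+\infty$.

For a compact interval $I$, write $\zeta=\zeta_I\prod_{u_j\in I}(z-u_j)$ and
$s_I=-\zeta_I'/\zeta_I$. Given $s_I$ and $n=\cN(I)$, the zeros in $I$ have a law
proportional to
\begin{equation}
\label{DLR}
|\Delta_n(v)|^\beta\prod_{j=1}^n|\zeta_I(v_j)|^\beta\,d\mu_\infty(v_j),\qquad v\in I^n .
\end{equation}
These are the Dobrushin--Lanford--Ruelle equations, in the spirit of \cite{DHLM}. To
prove them, note that the law of $P$ is invariant under the analogous resampling with
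$\mu_N$, and that $d\mu_N\to e^{-\beta\kappa u}d\mu_\infty$ vaguely. If the ends of $I$
are almost surely not zeros, the resampled average of a bounded continuous functional
converges almost surely, so the invariance passes to the limit. This condition excludes
only countably many endpoints. Applying (\ref{DLR}) to large intervals then shows that
no endpoint is excluded and that the zeros are simple.

We next extract a loop equation from (\ref{DLR}). Set $\alpha=1$ in (B), and define
\[
U(z)=z^{d-1}\big[s(z)^2+(2/\beta-1)s'(z)\big]-(2/\beta)(\alpha-1)s(z).
\]
Fix $r>0$. Let $\chi$ be smooth, equal to $1$ on $[-r-1,r+1]$, and supported in the
interior of $I$. With $\psi(u)=u^{d-1}\chi(u)/(u-z)$ and sums over the zeros in $I$,
put
\[
W(z)=\sum_j\Big[\psi'(u_j)+(\alpha-1)\frac{\psi(u_j)}{u_j}-\beta\psi(u_j)s_I(u_j)\Big]
+\beta\sum_{j<k}\frac{\psi(u_j)-\psi(u_k)}{u_j-u_k}.
\]
Both $\cN(I)$ and $\sup_{\supp\chi}|s_I|$ are at most $C|s(i)|$. Thus $|U|$ and $|W|$
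are at most $C(1+|s(i)|)^2|\im z|^{-2}$ for $|z|\le r$. Integration by parts in
(\ref{DLR}) gives $\E W(z)=0$ for nonreal $z$. If $r_j$ is the regular part of $s$ at
$u_j$, then $U$ and $-2W/\beta$ have the same singular part at $u_j\in[-r,r]$, namely
that of
\[
z^{d-1}\Big[\frac{2/\beta}{(u_j-z)^2}+\frac{2r_j}{u_j-z}\Big]
-\frac{2(\alpha-1)/\beta}{u_j-z}.
\]
So $U+2W/\beta$ is holomorphic on $|z|\le r$. On the boundary $|z^2-r^2|=2r|\im z|$.
The maximum principle for $(z^2-r^2)^2(U+2W/\beta)$ therefore bounds $U+2W/\beta$ on
$|z|\le r/2$ by an integrable variable. Hence $q=\E U$ extends to an entire function,
real on $\R$. By (\ref{Nev}), $|q(z)|\le C(1+|z|)^5|\im z|^{-2}$, and the same use of
the maximum principle shows that $q$ is a polynomial.

With $y=\im z>0$, the bounds (\ref{fluct}) and (\ref{Nev}) give
$\bar s^2=q/z^{d-1}+O(y^{-2}+|\bar s|/y)$. For the square root closer to $\bar s$, this
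yields
\begin{equation}
\label{root}
\bar s(z)=\sqrt{q(z)/z^{d-1}}+O(1/y).
\end{equation}
Suppose that $\deg q\ge1$. In closed sectors of the upper half plane, integration of
(\ref{root}) gives
$\E\log|\zeta(z)/\zeta(i)|=-\re(c_1z^\varsigma)+o(|z|^\varsigma)$, where $c_1\ne0$ and
$\varsigma=(\deg q+3-d)/2$. If $\varsigma>1$, then $\re(c_1z^\varsigma)>0$ on some ray
in the upper half plane. The only other possibility is $\varsigma=1$ in (E). There
$c_1=\E c_0>0$, and we take the ray $\arg z=\pi/4$. In both cases we contradict the
lower bound $-C(1+|z|)^{1/d}$. Hence $q$ is a real constant.

The fourth step identifies $\zeta$ at the hard edge. By (\ref{root}),
$\bar s(iy)\to0$, so $c_0=0$. If $q=0$, then $y\im\bar s(iy)$ is bounded and there are
finitely many zeros. Given that there are $n\ge1$ zeros and all lie in $[0,L]$,
(\ref{DLR}) says that they are $L$ times a vector with a fixed law on $(0,1]^n$.
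Letting $L\to\infty$ shows that there are no zeros, which contradicts $\bar s(-1)=1$.
So $q\neq0$, and in fact $q<0$ because $\bar s(iy)$ lies in the first quadrant.

Now $\sqrt k\,s(kz)$ is the Stieltjes transform of $k^{-1/2}\sum_j\delta_{u_j/k}$. By
(\ref{fluct}), (\ref{root}) and the Borel--Cantelli lemma, it converges almost surely
to $\sqrt{q/z}$ as $k\to\infty$ through the integers. Hence the ordered zeros satisfy
$u_j/j^2\to c_2$, with $c_2>0$ deterministic.

Let $\{u_j\}$ and $\{u'_j\}$ be independent limits of this kind with the same $\alpha$
and $\beta$, possibly from different weights. Dilate the second so that the constants
$c_2$ agree. By (\ref{DLR}), given the $u_k$ with $k>n$, the first $n$ zeros have a
density proportional to
\[
\prod_{j<k\le n}(v_k-v_j)_+^\beta\;\prod_{j\le n}v_j^{\alpha-1}
\prod_{k>n}(1-v_j/u_k)_+^\beta ,\qquad v\in(0,\infty)^n.
\]
This form is preserved by dilations. We use the criterion \cite{KR} that a probability
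density $f$ is stochastically smaller than $f'$ if
$f(v)f'(v')\le f(v\wedge v')f'(v\vee v')$ for all $v,v'$. The function $(y-x)_+^\beta$
is log-supermodular, so the conditional law increases stochastically with the $u_k$.

Fix $\varepsilon>0$. With probability tending to one as $n\to\infty$, we have
$u_k\le(1+\varepsilon)u_k'$ for all $k>n$. It follows that $(u_1,\dots,u_l)$ is
stochastically smaller than $(1+\varepsilon)(u_1',\dots,u_l')$ for each $l$. Letting
$\varepsilon\to0$ and exchanging roles, we find that the two laws coincide. The
normalization $\bar s(-1)=1$ shows that the dilation was trivial. The limit is thus
unique. Since the Laguerre $\beta$-ensemble satisfies (E), it is the process named
before (\ref{Kz}).

The fifth step identifies $\zeta$ in the bulk. By (\ref{root}), $\bar s$ is bounded on
$\im z\ge1$. So the Nevanlinna representation of $s$ has no linear term, that is,
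$s'(z)=\sum_j(u_j-z)^{-2}$. Moreover $\|\cN([x,x+1])\|_p\le C_p$ uniformly in $x$.

We prove translation invariance by a Mermin--Wagner argument in the form given by
Fr\"ohlich and Pfister \cite{FP}. Fix $h\in\R$ and let
$\psi(x)=h\chi(\Lambda^{-1}\log(1+x^2))$, where $\Lambda$ is large and $\chi$ is smooth,
equal to $1$ on $[0,1]$ and to $0$ on $[2,\infty)$. For $|x|\le|y|$,
\[
\left|\frac{\psi(x)-\psi(y)}{x-y}\right|\le
\frac{C\,\mathbf 1_{|x|\le e^\Lambda}}{\Lambda(1+|y|)}
\Big(1+\log\frac{1+|y|}{1+|x|}\Big).
\]
The square of this bound, summed over pairs of unit intervals, is $O(1/\Lambda)$. Take
$I\supset\supp\psi$. Let $a_\pm$ be the density (\ref{DLR}) at the points
$u_j\pm\psi(u_j)$, times the Jacobian, divided by the density at the $u_j$. Then
$\E[f(u\pm\psi(u))a_\pm]=\E f(u)$ for bounded $f$, and
\[
a_+a_-=\prod_j\big(1-\psi'(u_j)^2\big)\prod_{j<k}
\bigg[1-\Big(\frac{\psi(u_j)-\psi(u_k)}{u_j-u_k}\Big)^2\bigg]^\beta ,
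\]
with products over all zeros. Therefore
$\sum_\pm\E(a_\pm-1-\log a_\pm)\le C/\Lambda$. Both integrands are nonnegative, so
$a_+\to1$ in probability, and also in $L^1$ because $\E a_+=1$. For a local observable
$f$ this gives $\E f(u+h)=\E f(u)$.

It follows that $\im\bar s$ is constant, and hence equal to $\pi$. So $\bar s$ is
constant, and since $\bar s^2=q$ is real, $\bar s=i\pi$. For $r\ge1$, the difference
between $\pi^{-1}\im\int_i^{r+i}s\,dz$ and $\cN([0,r])$ is at most
$Cr\sum_j(1+|u_j|)^{-1}(1+|u_j-r|)^{-1}$. Moving the path of integration to the
geodesic and using (\ref{fluct}), we obtain
\begin{equation}
\label{rigid}
\|\cN([0,r])-r\|_p\le C_p\log(2+r).
\end{equation}
The symmetric sum $\sum_j(u_j-z)^{-1}$ therefore converges, and it tends to $i\pi$ as
$z\to i\infty$. It has the same derivative as $s$, so it equals $s$. Thus $\zeta$ is a
constant multiple of the symmetric product over its zeros.

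It remains to recognize the zeros as $\mathrm{Sine}_\beta$. Uniqueness theorems for
stationary log-gases are proved in \cite{EHL,As26}; see also \cite{CL}. With
(\ref{rigid}) a direct proof is short. It uses convexity in the gaps, as in \cite{EHL},
and compares two Gibbs laws with the same number of points, as in \cite{As26}. Take
$I=[0,L]$, $n=\cN(I)$ and $H=L^{2/5}$. By (\ref{rigid}) and stationarity, the following
hold with probability tending to one as $L\to\infty$. First, $|n-L|\le H$. Second,
$\cN([L,L+r])$ and $\cN([-r,0])$ are within $H+r^{2/5}$ of $r$ for all $r>0$. Third,
the zeros in $I$ lie in the convex set
\[
\mathcal C=\{L^{-1}\le v_1<\dots<v_n\le L-L^{-1}:\ |v_j-j|\le2H\text{ for all }j\}.
\]
Condition on $n$ and on an exterior with the first two properties. Let $f_I$ be the
density (\ref{DLR}) of the ordered points. Let
$f_c\propto\prod_{j<k}\sin^\beta(\pi(v_k-v_j)/L)$ be that of the circular ensemble,
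with law $\mathbb P_c$. Under $\mathbb P_c$ the number of points in any arc has
variance $O(\log L)$ \cite{NV}. Chebyshev's inequality on a grid of mesh $H/4$ then
gives $\mathbb P_c(\mathcal C)\to1$.

The derivative of $\beta^{-1}\log(f_I/f_c)$ in $v_j$ is
$\sum_l\sum_{k\ne0}(v_l+kL-v_j)^{-1}-s_I(v_j)$, with symmetric summation in $k$. On
$\mathcal C$, integration by parts against the counting functions shows that the double
sum and $s_I(v_j)$ both equal $\log\frac{v_j}{L-v_j}+O(H/\min(v_j,L-v_j))$. Along a
segment in $\mathcal C$, each position is crossed by $O(H)$ of the coordinates. So the
oscillation of $\log(f_I/f_c)$ on $\mathcal C$ is $O(H^2\log L)=o(L)$, and for any
event $\mathcal B$,
\begin{equation}
\label{compare}
\int_{\mathcal B\cap\mathcal C}f_I\le
e^{o(L)}\,\mathbb P_c(\mathcal B)/\mathbb P_c(\mathcal C).
\end{equation}

Let $\delta_j=v_{j+1}-v_j$ and
$\Theta(v)=L^{-1}\sum_{j\le n-k}f(\delta_j,\dots,\delta_{j+k-1})$, with $f$ bounded and
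Lipschitz. For two configurations put
$\mathcal D=\sum_j(\delta_j-\delta_j')^2/(\delta_j+\delta_j')^2$. Two applications of
the Cauchy--Schwarz inequality give
\[
|\Theta(v)-\Theta(v')|\le CL^{-1}\sum_j|\delta_j-\delta'_j|^{1/2}
\le C(\mathcal D/L)^{1/4}.
\]
Since $\log x$ and $\log(\sin x/x)$ are concave on $(0,\pi)$, we also have
$f_c(v)f_c(v')\le e^{-\beta\mathcal D}f_c(\frac{v+v'}2)^2$. The ordinary
Pr\'ekopa--Leindler inequality gives
$\mathbb P_c(\mathcal B)\mathbb P_c(\mathcal B')\le
\exp(-\beta\inf_{\mathcal B\times\mathcal B'}\mathcal D)$. Thus $\Theta$ deviates from
its $\mathbb P_c$-median by more than $\varepsilon$ with $\mathbb P_c$-probability at
most $4e^{-c\varepsilon^4L}$.

By rotation invariance and \cite{KS}, the $\mathbb P_c$-mean of $\Theta$, and hence the
median, tends to the Palm expectation of $f$ for $\mathrm{Sine}_\beta$. By
(\ref{compare}), $\Theta$ evaluated on the zeros of $\zeta$ tends in probability to the
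same number. It is uniformly integrable, and by stationarity its mean tends to the Palm
expectation of $f$ for these zeros. The Palm law of the gaps determines a stationary
simple point process of unit density with infinitely many points. Hence the zeros form
$\mathrm{Sine}_\beta$.

The sixth step concerns the one-body motion. In the variables $u=x/\eta$ and
$t=\tau/\tau_*$, let $\Omega_N$ be the interval,
$\cL_N=D_N\partial_u^2+V_N\partial_u$ the generator,
$w_N(u)=w_{\rm eq}(\eta u)/w_{\rm eq}(\eta)$ the weight, and
$g^N_t(u,v)=\eta p_\tau(\eta u,\eta v)$ the transition density. The coefficients are
polynomials of the following form, and we introduce with them a decay rate $\omega$:
\begin{equation}
\label{coef}
\begin{array}{llll}
\text{(B)}&D_N=1+O(\eta)u+O(\eta^2)u^2,\quad&V_N=O(\eta)+O(\eta^2)u,\quad&
\omega(z)=\min(|z|^2,|z|/\eta),\\
\text{(E)}&D_N=u+O(\eta)u^2,&V_N=\nu+1+O(\eta)u,&\omega(z)=|z|.
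\end{array}
\end{equation}
Let $(t,v)$ range over a compact set with $t>0$ and $v$ interior to $\Omega_\infty$. We
claim that, for complex $z$ at distance less than $2$ from $\Omega_N$,
\begin{equation}
\label{heat}
|g_t^N(z,v)|\le Ce^{-c\omega(z)},\qquad
g^N_t(z,v)\to g_t(z,v)\ \text{ locally uniformly}.
\end{equation}
For the Gaussian flow this is read off Mehler's formula, so consider the other two.

Let $\phi(u)=u(1+\eta^2u^2)^{-1/4}$ in (B) and $\phi(u)=\sqrt{1+u}$ in (E). On
$\Omega_N$ we have $\phi^2\ge c\omega$, $D_N\phi'^2\le C$ and
$|\cL_N\phi|\le C+C\eta|\phi|$. Start the diffusion at a point $u$ with $|\phi(u)|$
large. To reach a fixed compact set it must change $\phi$ by $|\phi(u)|/2$. Until then,
and over a bounded time, the drift contributes at most $|\phi(u)|/4$. By the
exponential martingale inequality, the probability of reaching the set in bounded time
is at most $Ce^{-c\omega(u)}$.

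As a function of $(t,v)$, $g^N_t(u,v)$ solves the forward equation. Near our compact
set this equation is uniformly parabolic, with uniformly smooth coefficients. Interior
estimates bound $g^N$ and its derivatives in $t$ and $v$ by a local $L^1$ norm, hence
by $Ce^{-c\omega(u)}$. By (\ref{coef}) the diffusions converge in law to the one
generated by $\cL_\infty$. This proves the bound in (\ref{heat}) for $z=u\in\Omega_N$,
and the convergence for each such $u$.

To leave the real axis, take $\pi_n$ and $\epsilon_n$ in the rescaled variables. The
derivatives $\pi_n^{(k)}$ of classical polynomials are orthogonal for the weight
$D_N^kw_N$, with squared norms $\prod_{j<k}(\epsilon_n-\epsilon_j)\le\epsilon_n^k$.
Hence
\begin{equation}
\label{L2}
\int|\partial_u^kg^N_t(u,v)|^2D_N^kw_N\,du
\le w_N(v)^2\sum_n\epsilon_n^ke^{-2t\epsilon_n}\pi_n(v)^2
\le\frac{k!}{t^k}\,w_N(v)g_t^N(v,v)\le C^{k+1}k!\,.
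\end{equation}
Let $J\subset\Omega_N$ be a unit interval at distance at least $1$ from the ends of
$\Omega_N$, and put $\Lambda=1+\max_J(1/D_N+|\log w_N|)$. Sobolev's inequality gives
$\sup_J|\partial_u^kg^N_t|\le e^{C\Lambda}(C\Lambda)^{k/2}\sqrt{k!}$. So
$g_t^N(\cdot,v)$ is entire, and it is bounded by $e^{C\Lambda}$ within distance $4$ of
$J$.

Let $u\in J$. In (B) we have $\Lambda\le C$ if $|\eta u|\le\delta$, and otherwise
$\Lambda\le C/\eta+C\eta|u|\le C\eta\,\omega(u)$. In (E) we have
$\Lambda\le C\log(2+u)+C\eta u$. In both cases
$\Lambda\le C_\varepsilon+\varepsilon\omega(u)$ for any $\varepsilon>0$ and large $N$.
Apply the two-constants theorem in the $4$-neighborhood of $J$, slit along $J$. Within
distance $3$ of $J$ it gives $|g^N_t|\le(Ce^{-c\omega(u)})^\vartheta e^{C\Lambda}$, with
an absolute $\vartheta>0$. This is the bound in (\ref{heat}), and Vitali's theorem gives
the convergence.

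The seventh step is the passage to the limit in (\ref{K}). Now $s$ again denotes
$-P'/P$. By (\ref{heat}) we may take as contour the boundary $\Gamma_N$ of the unit
neighborhood of $\Omega_N$. For every $p$ and $\varepsilon>0$, and large $N$,
\begin{equation}
\label{mom}
\|P(z)^m\|_p\le C_{p,\varepsilon}e^{\varepsilon\omega(z)}\quad(z\in\mathbb C),\qquad
\|P(z)^{-m}\|_p\le C_{p,\varepsilon}e^{\varepsilon\omega(z)}\quad(z\in\Gamma_N).
\end{equation}
On the horizontal parts of $\Gamma_N$, the second bound follows from (\ref{lower}) and
(\ref{fluct}). On the half circle around an end $u_*$ of $\Omega_N$ we have
$|P(z)|\ge|P(u_*+i)|$, factor by factor.

For the first bound, note that $|P(u+iy)|$ is even in $y$ and increases with $|y|$. By
(\ref{fluct}) it is therefore enough to show that
$\Phi(z)\le C_\varepsilon+\varepsilon\omega(z)$ for $\im z\ge1$. In (B), for
$|z|\le1/\eta$, we use (\ref{LP}) with $w=iY$ and $Y$ large, together with
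$\im\bar s(iY)\to\pi$. For $|z|>1/\eta$ we use
$\Phi(z)\le|z-i|\,\E\sum_j|u_j-i|^{-1}\le|z-i|\sqrt{\pi N}$ and $\sqrt N=o(1/\eta)$. In
(E), all the terms of $s(iY)$ lie in the first quadrant, so
$|P(z)|\le|P(iY)|\exp(\sqrt2\,|s(iY)||z-iY|)$. By (\ref{root}) and (\ref{fluct}),
$\lim_N\E|s(iY)|=O(Y^{-1/2})$, and we again take $Y$ large. This proves (\ref{mom}).

Expand $(P(u)^m-P(z)^m)/(u-z)=\sum_{k<M}b_k(z)u^k$, and put
$h_k=(e^{-t'\cL_N}u^k)(v')$. The first term of $\eta K$ is
\begin{equation}
\label{series}
\sum_{k<M}\frac{h_k}{2\pi i}\int_{\Gamma_N}\frac{g^N_t(z,v)\,b_k(z)}{P(z)^m}\,dz .
\end{equation}
For $k<M$ we have $\eta k^d\le C$. By (\ref{coef}), the coefficients of $\cL_Nu^k$ are
dominated in absolute value by those of $C(\partial_u^2+\partial_u+1)u^k$ in (B), and by
those of $C(k^2u^{k-1}+u^k)$ in (E). Summing the exponential series of these majorants
gives $|h_k|\le C_1^{k+1}(k!)^{d/2}$, where $C_1$ does not depend on $\varepsilon$.

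One of the radii $(k/\varepsilon)^{d/2}+1$ and $(k/\varepsilon)^{d/2}+3$ differs from
$|z|$ by at least $1$. Cauchy's formula on that circle, with (\ref{mom}) and
$\omega(u)\le|u|^{2/d}$, gives for $\varepsilon<1$
\[
\|b_k(z)\|_p\le C_{p,\varepsilon}\,(e^2\sqrt\varepsilon)^k\,(k!)^{-d/2}\,
e^{\varepsilon\omega(z)} .
\]
For small $\varepsilon$, the $k$th integrand of (\ref{series}), multiplied by $h_k$,
thus has $L^p$ norm at most $C_p2^{-k}e^{-c|z|}$. For fixed $k$ and $z$ it converges
almost surely, and hence in every $L^p$. On bounded sets $\Gamma_N$ eventually
coincides with $\Gamma$. By dominated convergence, and by (\ref{heat}) for the second
term of (\ref{K}), we get $\eta K\to K_F$ in every $L^p$. Here $K_F$ is (\ref{Kz}) with
$F$ in place of $\zeta$. The argument allows the positions and the distinct times to
vary along convergent sequences. By H\"older's inequality, the averaged determinants
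(\ref{Rn}) therefore converge locally uniformly.

In (E) we have $F=\zeta$ and are done. In (B) we have $F^m=e^{\xi z}\zeta^m$ with
$\xi=m\kappa$, and
\[
\frac{F(u)^m-F(z)^m}{F(z)^m(u-z)}=
e^{\xi(u-z)}\frac{\zeta(u)^m-\zeta(z)^m}{\zeta(z)^m(u-z)}+\frac{e^{\xi(u-z)}-1}{u-z}.
\]
The last term is entire in $z$ and contributes nothing to the contour integral. By
(\ref{LP}), the functions of $u$ here grow at most like $e^{o(|u|^2)}$. On such
functions $e^{-t\partial^2}f(v)=\int g_t(0,y)f(v+iy)\,dy$. Completing squares then gives
\[
K_F(t,v;t',v')=e^{\xi(v'-v)+\xi^2(t-t')}K_\zeta(t,v-2\xi t;t',v'-2\xi t').
\]
The prefactor cancels in determinants, and the shift is the one built into $y_j$. The
limit is the same for all subsequences, and the theorem is proved.

For many weights the bulk spacing $\eta$ can be made explicit. In case (B), suppose in
addition that $\supp\sigma$ is a finite union of intervals, on which (\ref{EL}) is an
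equality and $d\mu/dx>0$ almost everywhere. Suppose also that $\mu$ has a density
between two positive constants near $x_0$, and that the density $\sigma'$ is continuous
at $x_0$. Then
\begin{equation}
\label{dens}
N\eta\,\sigma'(x_0)\to1 .
\end{equation}
To see this, let $\theta$ be a subsequential limit of the left side. Then
$\cG(iy)\to\pi\theta y$, while $\Phi(iy)\to\pi(y-1)$ by the fifth step. So
(\ref{lower}) gives $\theta\le1$.

For the converse, take $f_1=\mathbf 1_{[-1,1]}$ and $f_2=(1+v^2)^{-1}$ in
(\ref{swap}). With probability bounded below, the sum on the left is at most $C$, and
some $u_j\in[-1,1]$ has $|P'(u_j)|\le C$. On this event
$\int|P|^\beta(1+|v|)^{-2-\beta}d\mu_N\le C$. The weighted Bernstein--Markov inequality
\cite{ST} holds under our assumptions. It bounds the supremum of $|f|e^{-NG}$ on
$\supp\sigma$ by $e^{o(N)}$ times its $L^\beta(\mu)$ norm there, for all polynomials $f$
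of degree at most $N$. Hence $\log|P|-\cG\le o(1/\eta)$ on the rescaled support, and
everywhere by the maximum principle. The function
$\Psi=\log|P|-\cG-(1+2/\beta)\log|z+i|$ is harmonic in the upper half plane, is at most
$o(1/\eta)$ there, and satisfies $\int_{|v|<\delta/\eta}e^{\beta\Psi}dv\le C$. Its
Poisson majorant gives $\Psi(iy)\le C+o(1)$ for each $y\ge1$. With (\ref{fluct}) we get
$\pi(y-1)\le\pi\theta y+C\log(2+y)$, and so $\theta\ge1$.

We now return to the statement of \cite{KP}, under (\ref{EL}), (\ref{tan}) and (B)
alone. Let all times equal $\tau$. The level density, counted with degeneracy, is
$\rho=m/\eta$. Suppose that
\begin{equation}
\rho\sqrt{\tau D(x_0)}\to\lambda\in(0,\infty),
\end{equation}
which means $t\to\lambda^2/m^2$. The right side of (\ref{main}) is translation
invariant, because $\mathrm{Sine}_\beta$ is. The bounded shift $2m\kappa_Nt$ can
therefore be dropped. So $\rho^{-n}R_n$, at the points $x_0+r_j/\rho$, converges to a
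function $\boldsymbol R_n(r_1,\dots,r_n;\lambda)$ that depends only on $\beta$ and $m$.

For $(\beta,m)=(1,1)$ or $(4,2)$ we may evaluate this function with the Gaussian flow
and a Gaussian weight. The levels are then those of $e^{-\tau}H_0+\sqrt{1-e^{-2\tau}}H_1$,
where $H_0$ is a Gaussian OE or SE matrix and $H_1$ is an independent Gaussian UE
matrix. By (\ref{dens}), $\rho$ is asymptotic to the semicircle density. The known
limit for these matrices \cite{PM,Mehta}, in the normalization of \cite{KP}, is the
quaternion determinant
\begin{gather}
\boldsymbol R_n=\mathrm{Qdet}\begin{bmatrix}S(r_j-r_k)&A(r_j-r_k)\\
B(r_j-r_k)&S(r_j-r_k)\end{bmatrix}_{j,k=1}^n,\qquad
S(r)=\frac{\sin\pi r}{\pi r},\label{PM}\\
A(r)=-\frac1\pi\int_0^\pi k^{\pm1}e^{2\lambda^2k^2}\sin kr\,dk,\qquad
B(r)=-\frac1\pi\int_\pi^\infty k^{\mp1}e^{-2\lambda^2k^2}\sin kr\,dk .
\end{gather}
The upper signs are for OE-UE and the lower signs for SE-UE. Thus (\ref{PM}) holds for
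all three flows and for every weight satisfying our bulk hypotheses. In the same way,
if $(\beta,m,\alpha,\nu)$ are those of a Laguerre ensemble solved in \cite{FNH}, the
hard-edge limit (\ref{main}) is the one found there, up to the choice of units.

In quantum transport the Jacobi flow describes the transmission eigenvalues of a cavity
\cite{KP}. Take $Q=0$ and any integrable weight on $[-1,1]$. By Lebesgue's
differentiation theorem, the bulk result holds at almost every point where the weight
is positive. If the weight is positive almost everywhere, and positive and continuous
at an interior point $x_0$, then (\ref{dens}) gives $\lambda=\lim M\sqrt\tau/\pi$. This
depends on neither the weight nor the point. Case (E) describes the almost closed and
almost open channels. With the Laguerre flow it describes the smallest singular values
of a channel matrix. In both problems the weight enters the hard-edge crossover only
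through the scale $\eta$ and the exponent $\alpha$.

In summary, under (\ref{EL}), (\ref{tan}) and (B) or (E), the crossover to unitary
symmetry is determined by the tangent measure of the initial weight, by $\beta$ and $m$,
and by the local form of the one-body generator. The limit is an average of
determinants over a random entire function, and it reduces to the known quaternion
determinants in the solvable cases. We have not treated soft edges, jumps or power-law
singularities of the weight at an interior point of observation, or rescaled transition
parameters that tend to $0$ or $\infty$ with $N$.

\end{document}
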